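# Shooting a Gap Narrower than the Sensor Noise: Time Bounds for Scalar Systems under Parametric Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly a safe controller can bring a scalar system $\dot y=u+f(y)+\Delta(y)\theta$, with $p$ unknown parameters, into a gap of half-width $w$ when its measurements have adversarial errors of fixed size $\delta\gg w$. The model is analytic, the input bound exceeds the drift, and there is no process noise. Suppose that the drift contracts at some safe states and expands at others, with largest rates $a_-$ and $a_+$, and that no parameter change imitates a sensor bias. For small $\delta$, we construct a controller whose time, as $w\to0$, is at most $(2/a_-+1/a_++O(\delta))\log(1/w)$, taken at the worst parameter. We prove that the constant $2/a_-+1/a_+$ is optimal whenever some uncertain parameter direction pushes the state the same way everywhere. This constant does not involve $p$, whereas a controller that also learns $\theta$ to accuracy $O(w)$ needs at least $(p+1)/a_-+p/a_+$. In the "Shoot the Gap" example of Black, Arabi and Panagou, with a restricted parameter range, uncertainty triples the leading term of the optimal time in the small-noise limit.

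## I. Introduction

Parametric uncertainty forces a safe controller to keep its distance from obstacles, and a narrow passage may leave no room for that distance. Adaptive control barrier functions [2], [3] address the uncertainty by updating a parameter estimate online. Black, Arabi and Panagou [1] went further. With exact state measurements and persistent excitation, their adaptation law removes the parameter error, and with it the safety margin, in fixed time. They illustrate the benefit by steering between two ellipses through a gap of half-width $0.01$. Their design learns every parameter and then relies on the learned model.

Later work removes the excitation requirement for an exactly measured state [4], or allows measurement noise. With noise, the guarantees become convergence to a neighborhood [5] or input-to-state stability [6], and robust barrier conditions include a margin for the measurement error [7], [8]. Set-membership estimates can converge exactly under stochastic assumptions on the disturbance [9]. These results do not cover a gap that is arbitrarily narrow compared with an adversarial sensor error.

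We show that such a gap can be passed, and we determine the cost for scalar analytic dynamics without process noise. Let $a_-$ and $a_+$ be the largest contraction and expansion rates of the drift on the safe set. Under Assumptions 1–3 below, the coefficient of $\log(1/w)$ in the worst-case time has the following values in the limit of small noise.

| Task | Coefficient, at the worst parameter |
|---|---|
| Reach the gap with $\theta$ known | $1/a_-$ |
| Reach the gap with $p\ge1$ unknown parameters | $2/a_-+1/a_+$ |
| Reach the gap and learn $\theta$ to accuracy $O(w)$ | at least $(p+1)/a_-+p/a_+$ |

Thus no time bound independent of the gap survives any positive noise level. On the other hand, $p$ unknown parameters cost only as much as one, to leading order, so learning all of them is suboptimal for $p\ge2$. Our controller performs a single *rehearsal*, which measures one nonlinear function of $\theta$ very accurately. It then shapes its final maneuver so that, to high order, the miss distance depends on that function alone. To our knowledge, neither this construction nor the matching lower bound has appeared before.

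Several ingredients are borrowed. Localization by contraction is the principle of sensorless manipulation [10]. Resolving a small quantity by amplifying it under feedback underlies the Schalkwijk–Kailath scheme [11], [12], and contraction followed by expansion is used in quantum metrology [13]. Shaping parameter dependence by Lie brackets comes from ensemble control [14], [15]. The idea that an experiment should reveal only what the application needs is central to identification for control [16]. Our lower bound adapts the volume counting used in data-rate theorems [17].

Section II gives the model and two preliminary facts, and Section III states the problem. Section IV proves the lower and upper bounds. Section V treats the example of [1], and Section VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $x^\pm=\max\{\pm x,0\}$, and $\operatorname{sat}$ for saturation to $[-1,1]$. The $k$-jet $j^k_\vartheta G$ is the list of derivatives of $G$ at $\vartheta$ of orders $0,\dots,k$. Throughout, $L=\log(1/w)$. Constants $c,C$, and those implied by $O(\cdot)$, never depend on $w$ or on the noise signal.

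### A. System and Sensor

Consider
$$
\dot y=u+F(y,\theta),\qquad F(y,\theta)=f(y)+\Delta(y)\theta,\qquad |u|\le\bar u, \tag{1}
$$
where $y\in\mathbb R$ and $\Delta=(\Delta_1,\dots,\Delta_p)$. The parameter $\theta\in\Theta$ and the initial state $y(0)\in S_0$ are unknown. The controller sees a measurable signal $m$, of which it knows only that
$$
|m(t)-y(t)|\le\delta . \tag{2}
$$

**Assumption 1.** The safe set $S$ is a compact interval. Its interior contains the gap center $y_g$ and the compact interval $S_0$, which has positive length. The set $\Theta\subset\mathbb R^p$ is known, compact and convex. The functions $f,\Delta$ are real analytic near $S$, and
$$
\nu:=\tfrac12\Big(\bar u-\max_{S\times\Theta}|F|\Big)>0 .
$$

We extend $f$ and $\Delta$ from a neighborhood of $S$ to bounded smooth functions on $\mathbb R$ with bounded derivatives. Put $a(y,\theta)=\partial_yF(y,\theta)$. If $y$ and $y'$ solve (1) with the same input and with parameters $\theta$ and $\theta'$, then $e=y'-y$ satisfies
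$$
\dot e=\bar a\,e+\Delta(y')(\theta'-\theta),\qquad \bar a=\int_0^1a(y+se,\theta)\,ds. \tag{3}
$$

### B. Tracking under Noise

**Lemma 1.** Let $\rho>\delta$. Let $r$ be a reference with $|\dot r|\le\nu$ and $[r-\rho,r+\rho]\subset S$. If $|y-r|\le\rho$ initially, then this bound is maintained by
$$
u=-\bar u\,\operatorname{sat}\big((m-r)/(\rho-\delta)\big). \tag{4}
$$

*Proof.* If $y-r\ge\rho$, then $u=-\bar u$. Hence $\dot y-\dot r\le-\bar u+|F|+\nu$, which is negative for $y$ in a neighborhood of $S$. The case $y-r\le-\rho$ is symmetric. ∎

To *track* a reference will mean to apply (4).

### C. Accessibility

We use the following form of Krener's theorem.

**Lemma 2** ([18]; see also [19, Sec. 4.2]). Suppose that the Lie algebra generated by a family of smooth vector fields on an open subset of $\mathbb R^N$ has rank $N$ at $x$. Then there are members $X_1,\dots,X_N$ of the family, and arbitrarily small positive times $z_1^\circ,\dots,z_N^\circ$, such that $z\mapsto e^{z_NX_N}\circ\cdots\circ e^{z_1X_1}(x)$ has an invertible derivative at $z^\circ$.

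## III. Problem Formulation

A *controller* assigns to each measurable signal $m$ an admissible input $u$ and a crossing time $\sigma>0$. It must be causal: if $m=m'$ on $[0,t)$, then the inputs agree on $[0,t)$, and $\sigma(m)\le t$ implies $\sigma(m')=\sigma(m)$. Its memory and computation are unrestricted.

A *run* is a triple $(\theta,y,m)$ with $\theta\in\Theta$ and $y(0)\in S_0$ that satisfies (1) and (2) on $[0,\sigma]$. At an intermediate time, a pair $(\theta,y)$ is *consistent* if it satisfies these conditions for the measurement received so far.

**Problem 1.** Design a controller such that every run satisfies

1. $y(t)\in S$ for all $t\in[0,\sigma]$;
2. $|y(\sigma)-y_g|\le w$.

Determine $T_\delta(w)$, the infimum over such controllers of the supremum of $\sigma$ over their runs.

One may think of $y$ as the lateral position of a vehicle that crosses a thin wall at time $\sigma$. Section V treats the thick obstacles of [1].

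The answer is expressed through the rates
$$
a_\pm(\theta)=\max_{y\in S}a(y,\theta)^\pm,\qquad
a_\pm^\delta(\theta)=\max_{[c-\delta,c+\delta]\subset S}\ \min_{|y-c|\le\delta}a(y,\theta)^\pm .
$$
For integers $q\ge0$, define
$$
\lambda_q=\max_{\theta\in\Theta}\Big(\frac{q+1}{a_-(\theta)}+\frac q{a_+(\theta)}\Big),\qquad
\tau(\delta)=\max_{\theta\in\Theta}\Big(\frac2{a^\delta_-(\theta)}+\frac1{a^\delta_+(\theta)}\Big).
$$
Here $1/0=\infty$, and the second term of $\lambda_0$ is omitted.

The upper bound uses the following assumption.

**Assumption 2.** For every $\theta\in\Theta$, the function $a(\cdot,\theta)$ takes both signs on $S$, and the functions $a(\cdot,\theta),\Delta_1,\dots,\Delta_p$ are linearly independent on $S$.

**Remark 1.** A relation $\Delta v+e\,a\equiv0$ says that the parameter change $v$ is, to first order, a translation of the $y$-axis. Such a change looks like a constant sensor bias. Under Assumption 2, $\tau$ is finite and continuous for small $\delta$, and $\tau(\delta)=\lambda_1+O(\delta)$.

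The matching lower bound uses a different assumption. The sign condition in it holds if the model contains an unknown constant drift, and also for the lateral regressor in [1].

**Assumption 3.** The set $\Theta$ has nonempty interior, and some $v\in\mathbb R^p$ satisfies $\Delta(y)v>0$ for all $y\in S$.

## IV. Main Results

### A. Lower Bounds

We first construct a noise signal that keeps many trajectories consistent. Up to a small exponential loss, their volume at time zero shrinks only during expansion, and their volume at the current time shrinks only during contraction.

**Lemma 3.** Let Assumption 1 hold and let $\delta>0$. Let $\theta^\circ\in\Theta$ and $M\in\mathbb R^{p\times q}$, $q\ge0$, satisfy $\theta^\circ+Ms\in\Theta$ for all small $s$. For every $\gamma>0$ and every sufficiently small $h>0$ there is $c>0$ with the following property.

For every controller there are a signal $m$ and nonempty compact sets $K(t)\subset S_0\times[-h^2,h^2]^q$ of pairs $(y(0),s)$ such that each trajectory from $K(t)$, with parameter $\theta^\circ+Ms$, satisfies $|m-y|\le\delta/2$ on $[0,t]$. Moreover, the set $\hat K(t)$ of corresponding pairs $(y(t),s)$ satisfies
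$$
\operatorname{vol}K(t)\ge ce^{-\gamma t-A_+},\qquad
\operatorname{vol}\hat K(t)\ge ce^{-\gamma t-A_-}, \tag{5}
$$
where $A_\pm=\int_0^ta(y,\theta^\circ)^\pm$ may be evaluated along any trajectory from $K(t)$.

*Proof.* Divide time into blocks of length $\ell=(\log16)/\gamma$. Let $K_0$ be the product of an interval of length $h$ in $S_0$ with $[-h^2,h^2]^q$. Suppose that $m$ is defined on $[0,j\ell)$, and that the trajectories from $K_j$ lie in an interval of length $h$ at time $j\ell$.

Choose one of these trajectories as a pilot. During the next block, let $m$ be its sampled and held value, with a period short enough that the error is at most $\delta/4$. Causality makes this a well-defined recursion.

Consider all solutions that start in the interval, with any $s$ in the cube. By Gronwall's inequality they stay within $C_\ell h$ of the pilot during the block, and their end values have $s$-derivatives bounded by $C_\ell$. Let $J_j$ be the integral of $a(\cdot,\theta^\circ)$ along the pilot over the block. For small $h$, independently of the controller:

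- each solution stays within $\delta/4$ of the pilot;
- both $\int a(y,\theta^\circ+Ms)$ and $\int a(y,\theta^\circ)$ are within $\log2$ of $J_j$.

The derivative of the end value with respect to the starting value therefore lies in $[e^{J_j}/2,\,2e^{J_j}]$. The end values lie in an interval of length at most $2e^{J_j}h+Ch^2\le3he^{J_j^+}$. Cover it by at most $4e^{J_j^+}$ closed intervals of length $h$. Let $K_{j+1}$ be the part of $K_j$ that ends in one of them, chosen to have the largest volume. Then
$$
\operatorname{vol}K_j\ge\operatorname{vol}K_0\cdot4^{-j}\exp\Big(-\sum_{i<j}J_i^+\Big).
$$

The map $(y(0),s)\mapsto(y(j\ell),s)$ is injective and has Jacobian at least $2^{-j}\exp\sum_{i<j}J_i$ on $K_j$. Its image thus has volume at least $\operatorname{vol}K_0\cdot8^{-j}\exp(-\sum_{i<j}J_i^-)$.

Along any surviving trajectory, $J_i^\pm\le\log2+\int a(y,\theta^\circ)^\pm$, with the integral over block $i$. Set $K(t)=K_j$ for $t\in[j\ell,(j+1)\ell)$. The unfinished block changes volume by a bounded factor, and $16^{-j}\ge e^{-\gamma t}$. This proves (5). ∎

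**Theorem 1.** Let Assumption 1 hold and let $\delta>0$.

1. $\liminf_{w\to0}T_\delta(w)/L\ge\lambda_0$.
2. Under Assumption 3, $\liminf_{w\to0}T_\delta(w)/L\ge\lambda_1$.
3. Suppose that $\Theta$ has nonempty interior and that the controller must also output, at time $\sigma$, an estimate with $\|\hat\theta-\theta\|\le Cw$ for a fixed $C$. Then the corresponding lower limit is at least $\lambda_p$.

*Proof.* Apply Lemma 3 to a controller that solves Problem 1, and put $\sigma=\sigma(m)$. Every member of $K(\sigma)$ gives a run. Suppose for the moment that
$$
\|s-s'\|\le Cw\quad\text{for any two members of }K(\sigma). \tag{6}
$$
Then $\operatorname{vol}K(\sigma)\le Cw^q$ and $\operatorname{vol}\hat K(\sigma)\le Cw^{q+1}$. By (5),
$$
A_++\gamma\sigma\ge qL-C,\qquad A_-+\gamma\sigma\ge(q+1)L-C .
$$
A run stays in $S$, and $a$ has only one sign at each instant. Hence $A_+/b_++A_-/b_-\le\sigma$ for any $b_\pm>a_\pm(\theta^\circ)$. It follows that
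$$
\sigma\Big(1+\frac\gamma{b_+}+\frac\gamma{b_-}\Big)\ge\Big(\frac{q+1}{b_-}+\frac q{b_+}\Big)L-C,
$$
where $C$ does not depend on the controller. Divide by $L$ and let $w\to0$, then $\gamma\to0$, then $b_\pm\to a_\pm(\theta^\circ)$. Taking the supremum over $\theta^\circ$ gives $\lambda_q$. When $\Theta$ has interior points, these suffice by continuity.

It remains to verify (6). For part 1 take $q=0$, so there is nothing to check. For part 3 take $q=p$ and $M=I$, and note that all members of $K(\sigma)$ produce the same estimate.

For part 2 take $q=1$ and $M=v$. Since $\operatorname{vol}\hat K(\sigma)\le4h^2w$, (5) gives $\sigma\ge1$ for small $w$. Let $y,y'$ be trajectories from $K(\sigma)$ with $s<s'$, and put $t_0=\sigma-1$. We claim that there is a run $y''$ with measurement $m$, parameter $\theta^\circ+sv$, and $y''(t_0)\le y'(t_0)$.

If $y(t_0)\le y'(t_0)$, take $y''=y$. Otherwise, let $y''$ be the solution with that parameter and $y''(t_0)=y'(t_0)$. On $[0,t_0]$, uniqueness gives $y''\le y$. The forcing term in (3) for $y'-y''$ is positive, so also $y'\le y''$ there. Consequently $y''(0)\in S_0$, and $|m-y''|\le\delta/2$ on $[0,t_0]$. On $[t_0,\sigma]$ we have $|y'-y''|\le Ch^2\le\delta/2$ for small $h$. This proves the claim.

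Now integrate (3) over $[t_0,\sigma]$. Since $\Delta v$ has a positive lower bound on $S$, and both runs end in the gap,
$$
2w\ge y'(\sigma)-y''(\sigma)\ge c(s'-s).
$$
This is (6). ∎

**Remark 2.** The proof also applies with $S=\mathbb R$ when $f$ and $\Delta$ are smooth with a common period.

### B. Tools for the Controller

Assumptions 1 and 2 hold throughout this subsection. The first lemma provides a preliminary estimate. Its time constant may be large, but we will ask it for only a small fraction of the digits of $\theta$.

**Lemma 4.** There are $\delta_0,C_0>0$ such that the following holds for $0<\delta\le\delta_0$, $\rho\in(\delta,2\delta]$ and $\varepsilon\in(0,\frac12)$. Tracking a suitable reference for time at most $C_0\log(1/\varepsilon)$ keeps $y$ in $S$ and leaves any two consistent parameters within $\varepsilon$ of each other.

*Proof.* Fix $\theta^\circ\in\Theta$ and write $a=a(\cdot,\theta^\circ)$. Choose $c_\pm\in\operatorname{int}S$ with $\pm a(c_\pm)>0$. Consider piecewise linear paths $r:[0,T_r]\to\operatorname{int}S$ from $c_-$ to $c_+$ with speed at most $\nu$, extended by constants to $\mathbb R$. Define
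$$
\mu(t)=\exp\Big(-\int_0^ta(r)\Big),\qquad R_r=\int_{-\infty}^\infty\mu(t)\Delta(r(t))\,dt .
$$

We claim that the rows $R_r$ span $\mathbb R^p$. Suppose that $R_rv=0$ for every path. Put $e_\pm=-\Delta(c_\pm)v/a(c_\pm)$, and solve $\dot e=a(r)e+\Delta(r)v$ with $e(0)=e_-$. Integration gives $R_rv=\mu(T_r)(e(T_r)-e_+)$, so every path ends with $e=e_+$.

Insert a pause of arbitrary length at any point of a path. The remaining flow is injective, so the pause cannot change $e$. Hence $a(r)e+\Delta(r)v=0$ along every path, and $e$ is constant. Paths can visit every interior point, so $e_-a+\Delta v\equiv0$. Assumption 2 gives $v=0$, proving the claim.

Choose $p$ paths with independent rows, and track each over the local time interval $[-\Lambda,T_r+\Lambda]$. Let $(\theta,y)$ and $(\theta',y')$ be consistent, with $\theta$ near $\theta^\circ$. Both trajectories stay within $2\delta$ of $r$. With $\bar\mu(t)=\exp(-\int_0^t\bar a)$, equation (3) gives
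$$
\Big(\int_{-\Lambda}^{T_r+\Lambda}\bar\mu\,\Delta(y')\,dt\Big)(\theta'-\theta)
=\Big[\bar\mu\,(y'-y)\Big]_{-\Lambda}^{T_r+\Lambda}. \tag{7}
$$
For small $\delta$ and $\|\theta-\theta^\circ\|$ we have $\bar\mu(t)\le Ce^{-c|t|}$. The row on the left therefore tends uniformly to $R_r$ as $\delta\to0$, $\theta\to\theta^\circ$ and $\Lambda\to\infty$. The $p$ equations give $\|\theta'-\theta\|\le Ce^{-c\Lambda}$. This does not require $\theta'$ to be near $\theta^\circ$.

Cover $\Theta$ by finitely many such neighborhoods. Track all their paths in succession, starting from $r(0)=m(0)$ and joining them by straight segments. For small $\delta_0$, Lemma 1 gives safety. Take $\Lambda$ to be a large multiple of $\log(1/\varepsilon)$. ∎

The next lemma is the key step. Although Assumption 2 is a first-order condition, it lets us adjust the dependence of the state on $\theta$ to every order.

**Lemma 5.** Let $\theta^\circ\in\Theta$, $k\ge1$ and $y_\pm\in\operatorname{int}S$, with $a(y_-,\theta^\circ)<0$. Put $u_-=-F(y_-,\theta^\circ)$, and let $E(\theta)$ be the zero of $u_-+F(\cdot,\theta)$ near $y_-$. There is a family of admissible inputs $u_z$ of bounded duration, with $z$ near some $z^\circ\in\mathbb R^N$ and $N=\binom{p+k}k$, such that:

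1. the end value $Y(z,\theta)$ of the solution from $E(\theta)$ is smooth;
2. the solution for $(z^\circ,\theta^\circ)$ stays in $\operatorname{int}S$ and ends at $y_+$;
3. the map $z\mapsto j^k_{\theta^\circ}Y(z,\cdot)$ has an invertible derivative at $z^\circ$.

*Proof.* Identify $k$-jets at $\theta^\circ$ with the algebra $\mathcal A$ of polynomials in $\theta-\theta^\circ$, truncated above degree $k$. Let $\mathfrak m$ be its maximal ideal.

A scalar field $X(y,\theta)$ induces the vector field $P\mapsto X(P,\theta)$ on $\mathcal A$, by truncated composition. The derivative of this field is multiplication by $\partial_yX(P,\theta)$. The construction therefore preserves the bracket $[X,X']=X\partial_yX'-X'\partial_yX$. The jet of a solution of (1) follows the field induced by $u+F$.

Let $\mathfrak L$ be the real Lie algebra generated by $F\pm\bar u$. It contains $1$ and every $\partial_y^jF$. We show that
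$$
V:=\{\,j^k_{\theta^\circ}X(E(\cdot),\cdot):X\in\mathfrak L\,\}
$$
equals $\mathcal A$.

*Step 1: $V+\mathfrak m^2=\mathcal A$.* Suppose that $v\in\mathbb R^p$ annihilates the gradients at $\theta^\circ$ of all the functions $\partial_y^jF(E(\theta),\theta)$, $j\ge0$. With $e=\nabla E(\theta^\circ)\cdot v$, the function $e\,a(\cdot,\theta^\circ)+\Delta v$ then vanishes to infinite order at $y_-$. By analyticity it vanishes on $S$, so $v=0$. These gradients thus span $\mathbb R^p$. Since also $1\in V$, the claim follows.

*Step 2: a normal form.* Put $X_0=u_-+F$, $\xi=y-E(\theta)$ and $\kappa(\theta)=a(E(\theta),\theta)$. Define the analytic local coordinate
$$
\zeta=\xi\exp\int_0^\xi\Big(\frac{\kappa(\theta)}{X_0(E(\theta)+s,\theta)}-\frac1s\Big)ds .
$$
It satisfies $\partial_y\zeta=1$ at $\xi=0$, and it transforms $X_0$ into $\kappa\zeta$.

In this coordinate, write a field as $X=c_0+c_1\zeta+c_2\zeta^2+O(\zeta^3)$, with coefficients taken in $\mathcal A$. Then $c_0$ is its value in $V$. The operator $[X_0,\cdot\,]$ acts by
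$$
(c_0,c_1,c_2)\mapsto(-\kappa c_0,\ 0,\ \kappa c_2).
$$
In $\mathcal A$, the element $\kappa$ is a nonzero real number plus a nilpotent. The three copies of $\mathcal A$ are therefore generalized eigenspaces for distinct eigenvalues, and a real polynomial in $[X_0,\cdot\,]$ projects onto the first. Hence every $g\in V$ is represented by a field $X_g\in\mathfrak L$ with coefficients $(g,0,0)$.

*Step 3: a quadratic field.* At $\theta^\circ$, the functions $1,F,\partial_yF$ are linearly independent. Otherwise $a$ would be zero or a multiple of an exponential, and could not change sign. A nontrivial combination of them vanishes at $y_-$ to some finite order $n\ge2$. Differentiating it $n-2$ times gives a field $W\in\mathfrak L$ that, at $\theta^\circ$, vanishes to order exactly two. This order is unchanged by the change of coordinate. Thus the coefficient $\omega$ of $\zeta^2$ in $W$ is invertible in $\mathcal A$.

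*Step 4: multiplication.* For $g,g'\in V$, the value of $[X_g,[X_{g'},W]]$ at $\zeta=0$ is $2\omega gg'$. Therefore $\omega gg'\in V$, and $\omega V$ is closed under multiplication. It contains the invertible element $\omega$, so it contains $1$ by the Cayley–Hamilton theorem. By Step 1, $\omega V+\mathfrak m^2=\mathcal A$. Thus $\omega V$ contains elements equal to $\theta_i-\theta_i^\circ$ modulo $\mathfrak m^2$, and such elements generate $\mathcal A$. We conclude that $\omega V=\mathcal A$, so $V=\mathcal A$.

Apply Lemma 2 at $j^k_{\theta^\circ}E$. It gives a short input with values $\pm\bar u$ whose durations $z$ move the jet with full rank. Append a fixed input $u=\dot r-F(r,\theta^\circ)$, where $r$ moves at speed $\nu$ from the nominal end value to $y_+$. Its flow is a diffeomorphism on jets, so the rank is preserved. ∎

The last lemma says that flowing backward through an expanding region forgets the terminal condition, including its dependence on the parameter.

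**Lemma 6.** Suppose that $a\ge\alpha>0$ on $I\times\mathcal N$, where $I$ is a compact interval and $\mathcal N$ is a ball. Consider smooth families of solutions $y(t,\vartheta)\in I$, $t\in[0,T]$, with a common input and with $\vartheta$ ranging over a ball in $\mathcal N$. Suppose that their terminal values have $\vartheta$-derivatives of orders $1,\dots,k+1$ bounded by $C_1$. There is a constant $C$, independent of $T$, the input and the smaller ball, such that:

1. these derivatives are bounded by $C$ at all times;
2. for two such families, the derivatives of orders $0,\dots,k+1$ of their difference at time $0$ are bounded by $C(1+T)^{k+1}e^{-\alpha T}$.

*Proof.* Each derivative $\xi$ satisfies $\dot\xi=a\xi+P$, where $P$ is a polynomial with bounded coefficients in derivatives of lower order. This equation is exponentially stable backward in time, so part 1 follows by induction on the order.

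By (3), the difference $d$ of two families satisfies $d(0,\vartheta)=d(T,\vartheta)\exp(-\int_0^T\bar a)$. Here $\bar a\ge\alpha$, and its $\vartheta$-derivatives are bounded by part 1. Differentiating gives part 2. ∎

### C. The Rehearsal Controller

**Theorem 2.** Under Assumptions 1 and 2 there is $\delta_0>0$, depending on the model, such that for every $\delta\in(0,\delta_0]$,
$$
\limsup_{w\to0}\frac{T_\delta(w)}{\log(1/w)}\le\tau(\delta).
$$

*Proof.* Take $\delta_0$ from Lemma 4, small enough that $\tau$ is finite on $[0,2\delta_0]$. Fix $\gamma>0$ and $k\ge1$. Choose $\delta<\rho<\rho_1<\rho_2\le2\delta$ with $\tau(\rho_2)<\tau(\delta)+\gamma$.

*Step 1: design near one parameter.* Fix $\theta^\circ\in\Theta$. Let $y_\pm$ be centers of intervals that attain $a_\pm^{\rho_2}(\theta^\circ)$. Put
$$
I_\pm=[y_\pm-\rho_1,y_\pm+\rho_1]\subset\operatorname{int}S,\qquad u_\pm=-F(y_\pm,\theta^\circ).
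$$
Choose $0<\alpha_\pm<a_\pm^{\rho_2}(\theta^\circ)$ with $2/\alpha_-+1/\alpha_+\le\tau(\delta)+\gamma$.

Take $E$, $u_z$ and $Y$ from Lemma 5. Fix an input $u_g$ that steers $y_+$ to $y_g$ inside $\operatorname{int}S$ when the parameter is $\theta^\circ$. Let $Q(\vartheta)$ be the state that $u_g$ steers to $y_g$ when the parameter is $\vartheta$. Then $Q$ is smooth and $Q(\theta^\circ)=y_+$.

By continuity and the inverse function theorem, there are a closed ball $Z$ about $z^\circ$, an open ball $\mathcal N$ about $\theta^\circ$, and $\beta>0$ such that, for $\vartheta\in\mathcal N$:

- (a) $\pm a(\cdot,\vartheta)\ge\alpha_\pm$ on $I_\pm$, and $u_\pm+F(\cdot,\vartheta)$ has a zero in $\operatorname{int}I_\pm$.
- (b) Every jet whose entries are within $\beta$ of those of $j^k_\vartheta Y(z^\circ,\cdot)$ equals $j^k_\vartheta Y(z,\cdot)$ for some $z\in Z$.
- (c) $Q(\vartheta)\in I_+$. The solutions from $E(\vartheta)$ under $u_z$, $z\in Z$, and from $Q(\vartheta)$ under $u_g$, stay in a fixed compact subset of $\operatorname{int}S$.

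Let $B(\cdot,\vartheta)$ be the backward flow under $u_+$ over a time $t_1$, which we now choose. By (a), it maps $I_+$ into itself and is 1-Lipschitz there. Let $C_1$ exceed both the derivative bounds for $Q$ and the constant in Lemma 6(1) for constant terminal values. By Lemma 6(2), we can fix $t_1$ so large that:

- (d) If $H$ is an $I_+$-valued function on a ball in $\mathcal N$, with derivatives of orders $1,\dots,k+1$ bounded by $C_1$, then
$$
D(\vartheta)=B(Q(\vartheta),\vartheta)-B(H(\vartheta),\vartheta) \tag{8}
$$
has all derivatives of orders $0,\dots,k+1$ bounded by $\beta$.

Finally, shrink $\mathcal N$ so that:

- (e) Starting from $E(\vartheta)$, applying $u_{z^\circ}$, and then applying $u_+$ for time $t_1$ keeps the state within $\rho/2$ of $y_+$ during the latter interval.

Finitely many such balls cover $\Theta$. None of these choices depends on $w$.

*Step 2: the controller.* Put $\varepsilon=w^{1/(k+1)}$ and apply Lemma 4. For small $w$, one ball $\mathcal N$ of the cover contains the closed $\varepsilon$-neighborhood of every consistent parameter. Use its design from now on. The controller performs the following two passes, one after the other.

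| Stage | Rehearsal | Final pass |
|---|---|---|
| 1 | track a segment to $y_-$ | track a segment to $y_-$ |
| 2 | apply $u_-$ for time $L/\alpha_-$ | apply $u_-$ for time $L/\alpha_-$ |
| 3 | apply $u_{z^\circ}$ | apply $u_z$ |
| 4 | apply $u_+$ for time $t_1$ | apply $u_+$ for time $t_1$ |
| 5 | track $y_+$ for time $L/\alpha_+$ | apply $u_g$ and stop |

The value of $z$ is chosen between the passes, in Step 4.

*Step 3: what the rehearsal reveals.* Let $\theta$ be the true parameter. In both passes, stage 1 is safe by Lemma 1. By (a), stage 2 stays in $I_-$ and ends at $E(\theta)+O(w)$. For small $w$, properties (c) and (e) and Lemma 1 show that the rest of the rehearsal is safe, with $|y-y_+|\le\rho$ during stages 4 and 5.

After the rehearsal, choose any consistent pair $(\hat\theta,\hat y)$. Then $\|\hat\theta-\theta\|\le\varepsilon$, and $\hat y$ obeys the same bounds as $y$. For $\|\vartheta-\hat\theta\|\le\varepsilon$, solve (1) backward through stage 5, using parameter $\vartheta$, the recorded input, and the final value of $\hat y$. Call the resulting initial value $H(\vartheta)$.

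By (3) and (a), this solution is within $\varepsilon\max_S\|\Delta\|/\alpha_+$ of $\hat y$ as long as it remains in $I_+$. For small $w$ that distance is below $\rho_1-\rho$, so it never leaves $I_+$. By Lemma 6(1), property (d) applies to $H$.

The true state, and the backward solution with $\vartheta=\theta$, both stay in $I_+$ for time $L/\alpha_+$. At the start of stage 5 they therefore differ by $O(e^{-L})=O(w)$. Computing the true state at the end of stage 3 both forward and backward gives
$$
Y(z^\circ,\theta)=B(H(\theta),\theta)+O(w). \tag{9}
$$
The functions on both sides are known to the controller.

*Step 4: the final pass.* Define $D$ by (8). By (b) and (d), the controller can choose $z\in Z$ with
$$
j^k_{\hat\theta}Y(z,\cdot)=j^k_{\hat\theta}\big(Y(z^\circ,\cdot)+D\big).
$$
The derivatives of order $k+1$ are bounded independently of $w$. Taylor's theorem, (8) and (9) give
$$
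Y(z,\theta)=Y(z^\circ,\theta)+D(\theta)+O(\varepsilon^{k+1})=B(Q(\theta),\theta)+O(w).
$$

Stage 3 of the final pass is safe by (c), and it ends within $O(w)$ of $B(Q(\theta),\theta)$. From that exact point, stage 4 would stay in $I_+$ and end at $Q(\theta)$, and stage 5 would end at $y_g$. These stages have fixed duration, so the true state follows this trajectory within $O(w)$. It is therefore safe, and $|y(\sigma)-y_g|\le Cw$.

*Step 5: the time.* Running the construction with $w/C$ in place of $w$ solves Problem 1 with
$$
\sigma\le\Big(\frac{C_0}{k+1}+\tau(\delta)+\gamma\Big)L+O(1).
$$
The constant $C_0$ does not depend on $k$ or $\gamma$. Divide by $L$ and let $w\to0$, then $k\to\infty$ and $\gamma\to0$. ∎

**Corollary 1.** Under Assumptions 1–3, for all sufficiently small $\delta>0$,
$$
\lambda_1\le\liminf_{w\to0}\frac{T_\delta(w)}{\log(1/w)}\le\limsup_{w\to0}\frac{T_\delta(w)}{\log(1/w)}\le\lambda_1+O(\delta).
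$$
If instead $\Theta$ is a single point and Assumptions 1 and 2 hold, the same bounds hold with $\lambda_0$ in place of $\lambda_1$.

*Proof.* The first statement combines Theorems 1 and 2 with Remark 1. For known $\theta$, stages 1 and 2 end at $y_-+O(w)$, and a fixed open-loop input then reaches $y_g+O(w)$. Theorem 1(1) gives the lower bound. ∎

**Remark 3.** Let $p\ge2$, $S=[-\pi,\pi]$ and $F=\theta_1+\sum_{j=2}^p\theta_j\cos((j-1)y)$. Suppose that Assumption 1 holds, that $\Theta$ has interior, and that $F$ is nonconstant for each $\theta\in\Theta$. The regressors are even and $a$ is odd, so Assumptions 2 and 3 hold and $a_+=a_-$. Here $\lambda_1=3\lambda_0$ for every $p$, whereas $\lambda_p=(2p+1)\lambda_0$.

**Remark 4.** The sign condition in Assumption 3 cannot simply be dropped. Take $F=-\theta\sin y$, $\theta\in[1,2]$, $S=[-\pi,\pi]$ and $y_g=0$. Near the origin, the input $u=0$ contracts to the gap for every $\theta$, and the coefficient is $\lambda_0$.

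## V. Case Study

We now analyze the "Shoot the Gap" example of [1]. Here the admissible noise level is explicit, and the obstacles keep their elliptical shape.

### A. Dynamics

The system is
$$
\dot x=u_x+K_\Delta\theta_1\big(1+\sin^2 2\pi x\big),\qquad
\dot y=u_y+K_\Delta\theta_2\big(1+\cos^2 8\pi y\big),
$$
with $K_\Delta=0.833$ and $|u_x|,|u_y|\le2.5$. The obstacles are open ellipses centered at $(1,-6)$ and $(1,4)$, with horizontal semi-axis $1$ and vertical semi-axis $5-w$. The gap is centered at $(1,-1)$, and [1] uses $w=0.01$.

The parameter box of [1] permits drifts larger than the input bound. We restrict it to
$$
|\theta_1|\le1.5,\qquad\theta_2\in[\underline\theta,\overline\theta]\subset(0,1.5],
$$
which accommodates the simulated value $(-1,1)$. We take initial states in $[3,5]\times[-2,0]$, and both coordinates are measured with error at most $\delta$. The vehicle must avoid the obstacles, first meet the line $x=1$ inside the gap, and reach $x=0$. Let $T^{\mathrm{gap}}_\delta(w)$ be the optimal worst-case time.

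For the lateral dynamics, $a=-8\pi K_\Delta\theta_2\sin16\pi y$. Put $a_0=8\pi K_\Delta\underline\theta\approx20.9\,\underline\theta$.

### B. Control Formulation

Let $\delta<\rho<1/32$ and $\alpha=a_0\cos16\pi\rho$. Put $y_-=-1+1/32$ and $y_+=-1-1/32$, so that $\pm a\ge\alpha$ within distance $\rho$ of $y_\pm$. Until the last step, the $x$-coordinate tracks its first measured value, which keeps $x>2$. With $F$ denoting the lateral drift, the controller proceeds as follows.

1. Track a lateral reference that moves to $y_-$, rests for time $L/\alpha$, moves to $y_+$, and rests for time $L/\alpha$. Choose any consistent $\hat\theta_2$.
2. Track back to $y_-$, and apply $u_y=-F(y_-,\hat\theta_2)$ for time $L/\alpha$.
3. Apply $u_y=\dot r-F(r,\hat\theta_2)$, where $r$ moves from $y_-$ to $-1$ at speed $\nu$ and then rests. Once $r=-1$, apply $u_x=-2.5$.

### C. Results

**Corollary 2.** Let $0<\delta<1/32$ and $\underline\theta<\overline\theta$. Then
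$$
\frac3{a_0}\le\liminf_{w\to0}\frac{T^{\mathrm{gap}}_\delta(w)}{\log(1/w)}\le\limsup_{w\to0}\frac{T^{\mathrm{gap}}_\delta(w)}{\log(1/w)}\le\frac3{a_0\cos16\pi\delta}.
$$
If $\underline\theta=\overline\theta$, the same bounds hold with $1$ in place of $3$.

*Proof.* Apply (7) to step 1. Its right side is $O(w)$. The integral on its left has a positive lower bound, because $\Delta\ge K_\Delta$. Hence $|\hat\theta_2-\theta_2|=O(w)$.

By (3), step 2 ends at $y_-+O(w)$. Once $u_x=-2.5$ we have $\dot x\le-0.001$, so step 3 reaches $x=0$ in bounded time. During that time $y-r=O(w)$. After replacing $w$ by $w/C$, the crossing takes place in the strip $|y+1|\le w$, which misses both obstacles. The total time is $3L/\alpha+O(1)$. If $\theta_2$ is known, step 1 is omitted. Letting $\rho\to\delta$ gives the upper bounds.

For the lower bounds, take any successful planar controller with worst-case time $T$. Fix $\theta_1$ and $x(0)$, and let the $x$-sensor report sufficiently frequent held samples. Let $\sigma$ be the first time at which $x=1$, capped at $T$. Both $u_y$ and $\sigma$ are causal functions of the lateral measurement. Every lateral run extends to a planar run by held samples, so it satisfies $|y(\sigma)+1|\le w$. Now apply Theorem 1 and Remark 2, with $a_\pm(\theta_2)=8\pi K_\Delta\theta_2$. ∎

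In particular, a sensor with error $0.03$ suffices for the gap of half-width $0.01$ in [1], and for every narrower gap. As $\delta\to0$, any interval of uncertainty in $\theta_2$, however short, triples the leading coefficient relative to knowing that $\theta_2=\underline\theta$.

## VI. Conclusion

For scalar systems satisfying Assumptions 1–3, small adversarial sensor noise does not limit how narrow a gap can be reached. It replaces a time bound independent of the gap by a logarithmic one, with optimal small-noise coefficient $\max_\theta(2/a_-+1/a_+)$. One rehearsal attains this coefficient for any number of parameters, while learning them all to the accuracy of the gap costs a coefficient linear in their number.

The results are asymptotic in $w$. The threshold $\delta_0$ and the lower-order terms depend on the model, including $p$. At fixed $\delta$ our bounds differ by $O(\delta)$, and the exact coefficient remains open. Coupled multidimensional dynamics and process noise are natural next questions.
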